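\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\S}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{L\'{e}vy }
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tB}{\widetilde{B}}

\title[Why the Absorbing Boundary Follows After]{Optimal Stopping of L\'evy Processes under a No-Run Constraint: Why the Absorbing Boundary Follows After}
\author{Claude}
\date{Autonomous unpublished manuscript}

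\begin{document}

\begin{abstract}
We stop a \lev process $X$ under a no-run constraint: at every moment, the conditional expectation of the discounted running cost $c(X)$ still to be paid must not exceed $K(X)$. Suppose that $X$ is spectrally negative with unbounded variation, that the discount rate is positive, and that $c$ and $K$ are bounded, continuous and positive. We prove that exactly one stopping time is optimal \emph{simultaneously} for all running incomes $f\ge 0$ with $f/c$ nondecreasing. It is the absorption time at a boundary that follows $X$ from below and never recedes. The boundary is obtained from a family of one-dimensional problems in which $f$ does not appear. Among \lev processes of unbounded variation, a simultaneous optimizer exists for all such $c$, $K$ and all starting points if and only if there are no positive jumps.

For constant $c$ and $K$, jumps of both signs are allowed. Let $\tau_b$ be the first time that an arbitrary \lev process falls more than $b>0$ below its maximum $S$, and assume that $\E\tau_b<\infty$. Then $\tau_b$ maximizes the expected time spent above every level, among all stopping times whose conditional mean residual life never exceeds $\E\tau_b$. Thus the boundary $S-b$, which Egami and Oryu impose on a bank, is itself the solution of an optimization problem.
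\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; participation constraint; drawdown; stochastic order; spectrally negative \lev processes; scale functions.\\
\noindent Mathematics Subject Classification (2020): Primary: 60G40. Secondary: 60G51, 60E15.}

\section{Introduction}\label{sec:intro}

Optimal stopping of a one-dimensional diffusion over an infinite horizon is well understood; see Dayanik and Karatzas \cite{DK}. For problems that involve the running maximum we refer to Peskir \cite{Peskir}, and for spectrally negative \lev processes to Ott \cite{Ott} and Egami and Koike \cite{EK}. In these works the stopping boundary depends on the payoff, and it has to be found again whenever the payoff changes.

Egami and Oryu \cite{EO} introduced a model in which a spectrally negative \lev process $X$ is absorbed once it falls below $S-b$, where $S$ is its running maximum. They think of $e^X$ as the assets of a bank whose failure threshold rises with its size, and they optimize over the threshold strategies $\inf\{t: S_t-X_t>l(S_t)\}$. Diffusions are treated in \cite{EO2}, and options that expire at a drawdown time in Palmowski and St\c{e}pniak \cite{PSt}. In all of these papers the moving boundary is part of the data. Here we ask whether there is a reason for a boundary to move in this way.

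We therefore remove the boundary and let the bank commit to any closing time $\tau$, subject to one condition. While the bank is open it earns income at rate $f(X_t)$, and its depositors bear a cost at rate $c(X_t)$. The depositors can withdraw at any moment at the cost $K(X_t)$. They have no reason to run if
\begin{equation}\label{eq:intro}
\E\Big[\int_t^{\tau}e^{-q(r-t)}c(X_r)\,\diff r\Bigm|\F_t\Big]\le K(X_t)\quad\text{on }\{t<\tau\},\qquad t\ge0 .
\end{equation}
The bank maximizes its expected discounted income over the stopping times that satisfy \eqref{eq:intro}. The running maximum appears nowhere in this problem.

Our main result, Theorem \ref{thm:main}, concerns spectrally negative processes of unbounded variation, with $q>0$ and arbitrary bounded, continuous and positive $c$ and $K$. We construct a function $\beta^*$ such that
\[
\zeta^*=\inf\Big\{t\ge0: X_t<\sup_{r\le t}\beta^*(X_r)\Big\}
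\]
is optimal for \emph{every} $f\ge0$ for which $f/c$ is nondecreasing. It is the only optimizer when $f/c$ is strictly increasing and the value is finite. Hence the best absorbing boundary follows after the process, and one can find it without knowing the income function. The number $\beta^*(x)$ is the highest fixed boundary under which the depositors would still withdraw at $x$. When $\beta^*$ is nondecreasing, $\zeta^*$ is a threshold strategy in the sense of \cite{EO}, and we give its threshold in terms of the scale function.

The absence of positive jumps is the exact condition for this phenomenon. For every \lev process of unbounded variation that has positive jumps, and every $q>0$, there are data for which no simultaneous optimizer exists (Theorem \ref{thm:converse}). With constant data the obstruction disappears. For an arbitrary \lev process and $c\equiv1$, absorption at $S-b$ is optimal for all nondecreasing $f\ge0$, provided that $K$ is the expected discounted lifetime under this rule and is finite (Theorem \ref{thm:const}). For processes of bounded variation with nonconstant data we prove only a sufficient condition, Proposition \ref{prop:order}(i).

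Some special cases are known, in three separate subjects. In change-point detection, \eqref{eq:intro} with constant data and $q=0$ is the delay constraint of Lorden \cite{Lorden}, and the drawdown time is the CUSUM rule. Its optimality corresponds to the single income $f(x)=e^x$, with $e^X$ a martingale. This was proved by Moustakides \cite{Mou} in discrete time, by Shiryaev \cite{Shi} and Beibel \cite{Bei} for Brownian motion, and by Figueroa-L\'opez and \'Olafsson \cite{FO} for \lev processes. In harmonic analysis, the same constraint for standard Brownian motion is a bound on a BMO norm. That case of Theorem \ref{thm:const} is the martingale form of results of Slavin and Vasyunin \cite{SV} and Ivanisvili et al.\ \cite{IOSVZ}. In economics, McClellan \cite{McC} studies a Brownian learning model in which an agent may quit. His optimal threshold moves with the running minimum and is read off from the agent's best responses to fixed thresholds. This is the closest precedent for our definition of $\beta^*$. See also Zhang and Zhou \cite{ZZ} for stopping with commitment in discrete time, and Ankirchner et al.\ \cite{AKK} for a constraint imposed at time zero only. To our knowledge, the simultaneous optimality for jump processes and for arbitrary $c$ and $K$, as well as its converse, are new.

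The proof uses neither smooth fit nor variational inequalities. We cover an arbitrary competitor by successive copies of the candidate strategy, and we restart each copy from a state where the ratio of income to cost is nearly smallest. Such ratios and restarts come from the theory of bandits (Gittins \cite{Git}, Katehakis and Veinott \cite{KV}). Nondecreasing multipliers are a standard tool for participation constraints (Marcet and Marimon \cite{MM}). The passage from a family of stopping problems to a running supremum is in the spirit of Bank and El Karoui \cite{BEK}.

Section \ref{sec:model} sets up the model and constructs the boundary. Section \ref{sec:solution} proves the three theorems. Section \ref{sec:bank} returns to the bank and derives sharp bounds in closed form.

\section{Mathematical Model}\label{sec:model}

Let $X$ be a real \lev process with \lev measure $\Pi$, relative to a filtration $\{\F_t\}_{t\ge0}$ that satisfies the usual conditions. The filtration may be larger than the one generated by $X$, so randomized decisions are allowed. We write $\p^x$ and $\E^x$ when $X_0=x$, and we put
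\[
S_t:=\sup_{r\le t}X_r,\qquad T_a^-:=\inf\{t\ge0:X_t<a\},\qquad T_s^+:=\inf\{t\ge0:X_t\ge s\}.
\]
Stopping times may be infinite, and $\|\cdot\|$ is the supremum norm.

Fix $q\ge0$ and bounded continuous functions $c,K:\R\to(0,\infty)$. The accumulated cost is
\[
C_t:=\int_0^te^{-qr}c(X_r)\,\diff r .
\]
Given the starting point $x$, we call a stopping time $\tau$ \emph{run-proof}, and write $\tau\in\S(K)$, if for every stopping time $\theta$
\begin{equation}\label{eq:norun}
\E^x[C_\tau-C_{\tau\wedge\theta}\mid\F_\theta]\le e^{-q\theta}K(X_\theta)\quad\text{on }\{\theta<\infty\}.
\end{equation}
By right-continuity this is equivalent to \eqref{eq:intro}. It implies $\E^xC_\tau\le K(x)$, so the occupation measure
\[
G_\tau(\diff y):=\E^x\int_0^\tau\1_{\{X_t\in\diff y\}}\,\diff C_t
\]
is finite. For an income function $f=\phi c$ the problem is
\begin{equation}\label{eq:problem}
V(x):=\sup_{\tau\in\S(K)}\E^x\int_0^\tau e^{-qt}f(X_t)\,\diff t=\sup_{\tau\in\S(K)}\int\phi\,\diff G_\tau .
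\end{equation}
For finite measures we write $G\preceq G'$ if $\int\phi\,\diff G\le\int\phi\,\diff G'$ for all nondecreasing $\phi\ge0$. It is enough to check bounded continuous $\phi$: indicators of half-lines are bounded pointwise limits of such functions, and $\int\phi\,\diff G=\int_0^\infty G(\phi>r)\,\diff r$. We call $\tau^*\in\S(K)$ \emph{uniformly optimal} if $G_\tau\preceq G_{\tau^*}$ for all $\tau\in\S(K)$.

We next describe the candidate strategies. A \emph{boundary function} is an upper semicontinuous function $\beta:\R\to[-\infty,\infty)$ with $\beta(x)<x$ for all $x$. For an initial level $a\in[-\infty,\infty)$ we set
\begin{equation}\label{eq:zeta}
B_t:=a\vee\sup_{r\le t}\beta(X_r),\qquad \zeta_a:=\inf\{t\ge0:X_t<B_t\},\qquad D(x,a):=\E^xC_{\zeta_a}.
\end{equation}
The pair $(X,B)$ is strong Markov. The choice $\beta(x)=x-b$ gives the absorption time of \cite{EO}. We say that $\beta$ is \emph{calibrated} if, for all real $x$ and $a$,
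\begin{equation}\label{eq:calibrated}
D(x,a)\le K(x),\quad\text{with equality when }a\le\beta(x).
\end{equation}
In words, the depositors are indifferent whenever the boundary moves.

\begin{lemma}\label{lem:basic}
Let $\beta$ be a boundary function.
\begin{itemize}
\item[(i)] $B$ is right-continuous, $X_{\zeta_a}\le B_{\zeta_a}$ on $\{\zeta_a<\infty\}$, and $\zeta_a>0$ if $X_0>a$. Moreover $\zeta_a\uparrow\zeta_{-\infty}$ as $a\downarrow-\infty$.
\item[(ii)] Let $a$ be real, let $I\subset(a,\infty)$ be of the form $(h,\infty)$ or $[h,\infty)$, and let $\theta:=\inf\{t:B_t\in I\}$. Then $B_\theta=\beta(X_\theta)$ a.s.\ on $\{\theta<\infty\}$.
\item[(iii)] If $\beta$ is calibrated, then $\zeta_a\in\S(K)$ for all $a\in[-\infty,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Upper semicontinuity gives $\limsup_{r\downarrow t}\beta(X_r)\le\beta(X_t)$, so $B$ is right-continuous. The next two claims follow from this and from $B_0=a\vee\beta(X_0)$. The last one holds because $\zeta_a=\zeta_{-\infty}\wedge T_a^-$.

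(ii) We have $a\le h$, and $\beta(X_t)\le h$ for $t<\theta$. So it suffices to show that $\beta(X_\theta)\ge h$. If $I=(h,\infty)$, then $\theta=\inf\{t:\beta(X_t)>h\}$, and the claim follows from upper semicontinuity. If $I=[h,\infty)$, then $h>a$. For large $n$ let $\theta_n$ correspond to $(h-1/n,\infty)$. These times increase to some $\theta'\le\theta$, and $\beta(X_{\theta_n})\ge h-1/n$. By quasi-left-continuity $X_{\theta_n}\to X_{\theta'}$ a.s.\ on $\{\theta'<\infty\}$. Hence $\beta(X_{\theta'})\ge h$ and $\theta'=\theta$.

(iii) For real $a$ and $\tau=\zeta_a$, the left side of \eqref{eq:norun} equals $e^{-q\theta}D(X_\theta,B_\theta)\1_{\{\theta<\zeta_a\}}$. The case $a=-\infty$ follows by monotone convergence.
\end{proof}

\subsection{Note on the Depositors' Problem}\label{subsec:depositors}
We construct a calibrated boundary function from a family of one-dimensional problems. In this subsection we work under the following condition; positive jumps are allowed.

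\begin{assump}\label{ass}
$X$ has paths of unbounded variation, and $q>0$.
\end{assump}

Then $0$ is regular for both $(-\infty,0)$ and $(0,\infty)$; see \cite[Theorem 47.1]{Sato}. In particular $T^-_{-\eps}\downarrow0$ under $\p^0$, and so
\begin{equation}\label{eq:omega}
\omega(\eps):=\|c\|\,\E^0\int_0^{T^-_{-\eps}}e^{-qt}\,\diff t\longrightarrow0\quad\text{as }\eps\downarrow0 .
\end{equation}
Suppose that the bank closes at a \emph{fixed} boundary $a\in\R$. If the depositors withdraw at a stopping time $\sigma$ of $X$, their cost is
\[
J(x,a;\sigma):=\E^x\big[C_{\sigma\wedge T_a^-}+\1_{\{\sigma<T_a^-\}}e^{-q\sigma}K(X_\sigma)\big].
\]
With $\sup\emptyset=-\infty$, we define
\begin{equation}\label{eq:betastar}
\begin{gathered}
u(x,a):=\inf_\sigma J(x,a;\sigma),\qquad Q_a:=\{x:u(x,a)=K(x)\},\\
\beta^*(x):=\sup\{a\in\R:x\in Q_a\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:u}
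Under Assumption \ref{ass}, $u$ is continuous on $\R^2$, $\beta^*$ is a boundary function, and $Q_a=\{\beta^*\ge a\}$. The time $\sigma(a):=\inf\{t\ge0:X_t\in Q_a\}$ attains the infimum in \eqref{eq:betastar}, and for $\eps>0$
\begin{equation}\label{eq:envelope}
0\le u(x,a-\eps)-u(x,a)\le\omega(\eps)\,\p^x\big(T_a^-\le\sigma(a)\big).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $J$ is nonincreasing in $a$. Given $\sigma$, let $\sigma':=\sigma$ on $\{\sigma<T_a^-\}$ and $\sigma':=\infty$ otherwise. The strong Markov property at $T_a^-$ gives
\begin{equation}\label{eq:J1}
J(x,a-\eps;\sigma')\le J(x,a;\sigma)+\omega(\eps)\,\p^x(T_a^-\le\sigma).
\end{equation}
Hence $0\le u(x,a-\eps)-u(x,a)\le\omega(\eps)$. Next, shift the path and the boundary by $h$, keeping $\sigma$ fixed as a function of the increments. This changes $J$ by at most
\begin{equation}\label{eq:J2}
\E^x\Big[\int_0^\infty e^{-qt}|c(X_t+h)-c(X_t)|\,\diff t+\sup_{t\ge0}e^{-qt}|K(X_t+h)-K(X_t)|\Big],
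\end{equation}
which tends to $0$ with $h$ by dominated convergence. Thus $u$ is continuous.

Taking $\sigma=0$ shows that $u\le K$, and by regularity $u(x,a)=0$ for $a\ge x$. So $\{a:x\in Q_a\}$ is either empty or of the form $(-\infty,\beta^*(x)]$ with $\beta^*(x)<x$. Therefore $\{\beta^*\ge a\}=Q_a$. This set is closed, so $\beta^*$ is upper semicontinuous.

We now use a standard fact \cite[Corollary 2.9]{PS}. In a discounted minimization problem for a quasi-left-continuous strong Markov process, with bounded costs, a lower semicontinuous stopping cost and a continuous value function, it is optimal to stop on first entering the set where the last two agree. We apply it to $X$ stopped at $T_a^-$, with running cost $c\1_{(a,\infty)}$ and stopping cost $K\1_{(a,\infty)}$. By regularity $T_a^-$ is a.s.\ the entrance time of $(-\infty,a]$. The set in question is $Q_a\cup(-\infty,a]$, so $\sigma(a)$ is optimal. Finally, \eqref{eq:envelope} follows from \eqref{eq:J1} with $\sigma=\sigma(a)$.
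\end{proof}

The next result shows that a boundary moving according to $\beta^*$ is worth exactly as much to the depositors as their right to withdraw.

\begin{proposition}\label{prop:calibrated}
Under Assumption \ref{ass}, let $\beta=\beta^*$ in \eqref{eq:zeta}. Then $D=u$ on $\R^2$. In particular, $\beta^*$ is calibrated.
\end{proposition}

\begin{proof}
Fix $x,a\in\R$ and $\eps>0$. We let the boundary move in steps of size $\eps$. For $k\ge0$ put $a_k:=a+k\eps$ and $\sigma_k:=\sigma(a_k)$, and put $\sigma_{-1}:=0$. The sets $Q_{a_k}\subset(a_k,\infty)$ decrease, so $\sigma_k\uparrow\infty$. Define
\[
T_k:=\inf\{t\ge\sigma_{k-1}:X_t<a_k\},\qquad A_{-1}:=\Omega,\qquad A_k:=A_{k-1}\cap\{\sigma_k<T_k\}.
\]
Let $\zeta^\eps:=T_k$ on $A_{k-1}\setminus A_k$, and $\zeta^\eps:=\infty$ on $\bigcap_kA_k$. Put $e_k:=\E^x[e^{-q\sigma_k}K(X_{\sigma_k});A_k]$, so that $e_k\to0$.

Since $\sigma_0$ is optimal, $u(x,a)=\E^xC_{\sigma_0\wedge T_0}+e_0$. For $k\ge1$ we have $K(X_{\sigma_{k-1}})=u(X_{\sigma_{k-1}},a_{k-1})$ on $A_{k-1}$. The strong Markov property at $\sigma_{k-1}$, the optimality of $\sigma(a_k)$ and \eqref{eq:envelope} give
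\[
0\le e_{k-1}-\E^x\big[C_{\sigma_k\wedge T_k}-C_{\sigma_{k-1}};A_{k-1}\big]-e_k\le\omega(\eps)\,\p^x(A_{k-1}\setminus A_k).
\]
The events on the right are disjoint. Summing over $k$, we obtain
\[
0\le u(x,a)-\E^xC_{\zeta^\eps}\le\omega(\eps).
\]

For $\sigma_{k-1}\le t<\sigma_k\wedge T_k$ we have $X_t\ge a_k\ge B_t$. Hence $\zeta^\eps\le\zeta_a$. On $A_{k-1}\setminus A_k$, if $\zeta^\eps$ is finite, then $X_{\zeta^\eps}\le a_k\le B_{\zeta^\eps}+\eps$. So $\zeta_a$ occurs no later than the first time after $\zeta^\eps$ at which $X<X_{\zeta^\eps}-\eps$, and
\[
0\le D(x,a)-\E^xC_{\zeta^\eps}\le\omega(\eps).
\]
Letting $\eps\downarrow0$ gives $D=u$. Now \eqref{eq:calibrated} follows from Lemma \ref{lem:u}.
\end{proof}

\subsection{Scale functions}\label{subsec:scale}
The process $X$ is \emph{spectrally negative} if it has no positive jumps and its paths are not monotone. In this case let $\psi(z):=\log\E^0e^{zX_1}$ for $z\ge0$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(z)-q)$ for large $z$. For $a<x\le s$,
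\begin{equation}\label{eq:exit}
\begin{aligned}
\E^x\big[e^{-qT_s^+};T_s^+<T_a^-\big]&=\frac{W(x-a)}{W(s-a)},\\
\E^xC_{T_s^+\wedge T_a^-}&=\int_a^s\Big(\frac{W(x-a)}{W(s-a)}W(s-y)-W(x-y)\Big)c(y)\,\diff y .
\end{aligned}
\end{equation}
If $X$ has unbounded variation, then $W(0)=0$. If it has unbounded variation or $\Pi$ has no atoms, then $W\in C^1(0,\infty)$. See \cite[Chapter 8]{Kyp}. Scale functions are needed only for the explicit formulas.

\section{Explicit Solution}\label{sec:solution}

\subsection{A comparison inequality}\label{subsec:comparison}
In this subsection $q\ge0$, Assumption \ref{ass} is not imposed, $\beta$ is a calibrated boundary function, and one of the following holds:
\begin{itemize}
\item[(A)] $X$ has no positive jumps;
\item[(B)] $c$ and $K$ are constant, and $\beta(x)=x-b$ for some $b>0$.
\end{itemize}
Fix a bounded, continuous, nondecreasing $\phi\ge0$. The income of the candidate strategy is
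\[
N(x,a):=\E^x\int_0^{\zeta_a}\phi(X_t)\,\diff C_t .
\]
For real $a$, consider the smallest ratio of income to cost when the boundary is at or above $a$:
\begin{equation}\label{eq:lambda}
\lambda(a):=\inf\Big\{\frac{N(y,a')}{D(y,a')}:\ y\in\R,\ a'\ge a,\ D(y,a')>0\Big\}.
\end{equation}
The set is nonempty by Lemma \ref{lem:basic}(i). The function $\lambda$ is nondecreasing with values in $[0,\|\phi\|]$, and we put $\lambda(-\infty):=\inf_a\lambda(a)$. Write
\[
v_\mu:=N-\mu D,\qquad v(y,a):=v_{\lambda(a)}(y,a).
\]
By definition, and by a passage to the limit when $a=-\infty$,
\begin{equation}\label{eq:vpos}
v_\mu(y,a)\ge0\quad\text{whenever }\mu\le\lambda(a).
\end{equation}
For any stopping time $\theta$, the strong Markov property gives
\begin{equation}\label{eq:markov}
v_\mu(y,a)=\E^y\int_0^{\theta\wedge\zeta_a}(\phi(X_t)-\mu)\,\diff C_t+\E^y\big[e^{-q\theta}v_\mu(X_\theta,B_\theta);\theta<\zeta_a\big].
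\end{equation}
We first choose the states from which the candidate will be restarted.

\begin{lemma}\label{lem:restart}
Let $\eps>0$. There is a Borel map with countable range that assigns to each $m\in\R$ a pair $(y,a')\in\R^2$ such that
\begin{equation}\label{eq:restart}
\begin{gathered}
y\ge a'\ge m\vee\beta(y),\qquad D(y,a')>0,\\
v_{\lambda(m)}(y,a')\le\eps D(y,a'),\qquad\phi(y)\le\lambda(m)+\eps .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Fix $r\in\R$ and put $\mu:=\lambda(r)+\eps/2$. By \eqref{eq:lambda}, $v_\mu$ is negative at some state with boundary level at least $r$. Apply \eqref{eq:markov} at that state, with $\theta:=\inf\{t:\phi(X_t)\le\mu\}$. The first term is nonnegative, so the second is negative. Hence $(X_\theta,B_\theta)$ takes a value $(y_r,a_r)$ with
\[
v_\mu(y_r,a_r)<0,\qquad\phi(y_r)\le\mu,\qquad a_r\ge r\vee\beta(y_r).
\]
The first inequality forces $D(y_r,a_r)>0$, and therefore $y_r\ge a_r$.

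Now enumerate the countable set formed by the rationals and the discontinuities of $\lambda$. For each $m$ it contains a point $r\ge m$ with $\lambda(r)\le\lambda(m)+\eps/2$. Take the first such $r$ and assign $(y_r,a_r)$ to $m$.
\end{proof}

Now fix $x$ and $\tau\in\S(K)$. For a stopping time $\theta$ and a bounded $\F_\theta$-measurable $\mu$, put
\[
\Delta_\theta(\mu):=\E^x\Big[\int_{\theta\wedge\tau}^\tau(\phi(X_t)-\mu)\,\diff C_t\Bigm|\F_\theta\Big].
\]
We compare $\tau$ with one copy of the candidate, which we call a \emph{cycle}. A cycle starts at a stopping time $\sigma$ from an $\F_\sigma$-measurable triple $(y,a',\mu)$. We require that $(y,a')$ take countably many values in $\R^2$ and that $0\le\mu\le\lambda(a')$. On $\{\sigma<\infty\}$ we also require $X_\sigma=y$ in case (A), and $X_\sigma\le y$ in case (B). For $t\ge\sigma$ let
\[
\tX_t:=y+X_t-X_\sigma,\qquad\tB_t:=a'\vee\sup_{\sigma\le r\le t}\beta(\tX_r),\qquad
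\Lambda_t:=\begin{cases}\mu,&\tB_t=a',\\ \lambda(\tB_t),&\tB_t>a'.\end{cases}
\]
The cycle ends at $\rho:=\inf\{t\ge\sigma:\tX_t<\tB_t\}$. The weight $\Lambda$ is nondecreasing, and $\Lambda_t\le\lambda(\tB_t)$. In both cases
\begin{equation}\label{eq:shadow}
X_t\le\tX_t,\qquad c(X_t)=c(\tX_t),\qquad K(X_t)=K(\tX_t).
\end{equation}

\begin{lemma}\label{lem:cycle}
On $\{\sigma\le\tau,\ \sigma<\infty\}$,
\[
\Delta_\sigma(\mu)\le e^{-q\sigma}v_\mu(y,a')+\E^x\Big[\1_{\{\rho<\tau\}}\Delta_\rho(\Lambda_\rho)-\1_{\{\tau<\rho\}}e^{-q\tau}v_{\Lambda_\tau}(\tX_\tau,\tB_\tau)\Bigm|\F_\sigma\Big].
\]
\end{lemma}

\begin{proof}
We work on the stated event. Put $\xi:=\tau\wedge\rho$, $Z:=C_\tau-C_\rho$ and $\Lambda_\infty:=\lim_{t\to\infty}\Lambda_t$. The variable $Z$ is integrable by \eqref{eq:norun} and \eqref{eq:calibrated}. Since $\phi(X)\le\phi(\tX)$ on $[\sigma,\xi)$,
\begin{multline*}
\int_\sigma^\tau(\phi(X_t)-\mu)\,\diff C_t-\int_\sigma^\rho(\phi(\tX_t)-\mu)\,\diff C_t\\
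\le\int_\xi^\tau(\phi(X_t)-\Lambda_\xi)\,\diff C_t-\int_\xi^\rho(\phi(\tX_t)-\Lambda_\xi)\,\diff C_t+(\Lambda_\xi-\mu)Z .
\end{multline*}
Take conditional expectations given $\F_\sigma$, and use \eqref{eq:shadow} and the strong Markov property at $\sigma$ and $\xi$. The four integrals give the four terms of the lemma. It remains to prove that $\E^x[(\Lambda_\xi-\mu)Z\mid\F_\sigma]\le0$.

Since $\Lambda_\xi-\mu=\int_0^\infty\1_{\{\mu\le r<\Lambda_\xi\}}\,\diff r$, it suffices to show that $\E^x[\1_AZ\mid\F_\sigma]\le0$ for $A:=\{\mu\le r<\Lambda_\xi\}$ and each fixed $r$. Let $\theta:=\inf\{t\ge\sigma:\Lambda_t>r\}$. Then
\[
A=\{\mu\le r\}\cap\big(\{\theta<\xi\}\cup\{\theta=\xi<\infty,\ \Lambda_\theta>r\}\big)\in\F_\theta .
\]
On $A$, the time $\theta$ is finite, $\theta\le\xi$, and $\theta$ is the entrance time of $\tB$ into the half-line $\{h>a':\lambda(h)>r\}$. By Lemma \ref{lem:basic}(ii), $\tB_\theta=\beta(\tX_\theta)$. Hence, on $A$,
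\[
\E^x[C_\rho-C_\theta\mid\F_\theta]=e^{-q\theta}D(\tX_\theta,\tB_\theta)=e^{-q\theta}K(X_\theta)\ge\E^x[C_\tau-C_\theta\mid\F_\theta]
\]
by \eqref{eq:calibrated}, \eqref{eq:shadow} and \eqref{eq:norun}. Thus $\E^x[Z\mid\F_\theta]\le0$ on $A$, as required.
\end{proof}

\begin{proposition}\label{prop:comparison}
Let $\beta$ be calibrated and assume {\rm(A)} or {\rm(B)}. For all $x\in\R$, $a\in[-\infty,\infty)$ and $\tau\in\S(K)$,
\begin{equation}\label{eq:comparison}
\E^x\int_0^\tau(\phi(X_t)-\lambda(a))\,\diff C_t\le v(x,a)-\E^x\big[e^{-q\tau}v(X_\tau,B_\tau);\tau<\zeta_a\big].
\end{equation}
\end{proposition}

\begin{proof}
The case $a=-\infty$ follows from the case of real $a$ by Lemma \ref{lem:basic}(i), \eqref{eq:vpos} and Fatou's lemma. So let $a$ be real, and fix $\eps>0$.

\emph{Step 1: construction of the cycles.} Cycle $0$ starts at $\sigma_0:=0$ from $(y_0,a_0,\mu_0):=(x,a,\lambda(a))$. Suppose that cycle $n$ ends at $\rho_n<\infty$ with boundary level $m_n:=\tB_{\rho_n}$. If $n\ge1$ and $m_n=a_n$, we use the same triple again. Otherwise we put $\mu_{n+1}:=\lambda(m_n)$, and we let $(y_{n+1},a_{n+1})$ be the pair assigned to $m_n$ in Lemma \ref{lem:restart}. Either way, $\mu_{n+1}$ is the final weight $\Lambda_{\rho_n}$ of cycle $n$, we have $\mu_{n+1}\le\lambda(a_{n+1})$, and
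\[
X_{\rho_n}\le\tX_{\rho_n}\le m_n\le a_{n+1}\le y_{n+1}.
\]
In case (B) the next cycle starts at $\sigma_{n+1}:=\rho_n$. In case (A) it starts at $\sigma_{n+1}:=\inf\{t\ge\rho_n:X_t\ge y_{n+1}\}$, and $X_{\sigma_{n+1}}=y_{n+1}$ because there are no positive jumps. If one of these times is infinite, so are all later ones. By \eqref{eq:restart}, for every $n\ge1$,
\begin{equation}\label{eq:small}
v_{\mu_n}(y_n,a_n)\le\eps D(y_n,a_n),\qquad\phi(X_t)\le\mu_n+\eps\quad\text{for }\rho_{n-1}\le t<\sigma_n .
\end{equation}

\emph{Step 2: $\sigma_n\to\infty$ a.s.} Consider the event that $\sigma_n\uparrow T<\infty$. Suppose that $m_n>a_n$ for infinitely many $n\ge1$. Such a cycle has positive length, since $a_n\ge\beta(y_n)$. So all the $\sigma_n$ are smaller than $T$. For such a cycle we also have
\[
X_{\rho_n}\le\sup_{\sigma_n\le r\le\rho_n}\beta(X_r).
\]
Indeed, this holds with $\tX$ in place of $X$; in case (A) $\tX=X$, and in case (B) the inequality is invariant under shifts. Letting $n\to\infty$ gives $X_{T-}\le\beta(X_{T-})$, which is false.

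Hence, on our event, $(y_n,a_n)$ is eventually equal to one of countably many pairs $(y,a')$ with $D(y,a')>0$. For each such pair there is $\eta>0$ such that a cycle started from it lasts longer than $\eta$ with conditional probability at least $\eta$. By the conditional Borel--Cantelli lemma, if the pair is used infinitely often, then a.s.\ infinitely many cycles last longer than $\eta$. So the event is null.

\emph{Step 3: summation.} For $n\ge1$ put $\delta_n:=\E^x[\Delta_{\sigma_n}(\mu_n);\sigma_n<\tau]$. By Step 2,
\[
|\delta_n|\le\|\phi\|\,\E^x[C_\tau-C_{\sigma_n\wedge\tau}]\longrightarrow0 .
\]
The second part of \eqref{eq:small} gives, for $n\ge0$,
\begin{equation}\label{eq:wait}
\E^x[\Delta_{\rho_n}(\mu_{n+1});\rho_n<\tau]\le\eps\,\E^x[C_{\sigma_{n+1}\wedge\tau}-C_{\rho_n\wedge\tau}]+\delta_{n+1}.
\end{equation}
The first part of \eqref{eq:small} and the bound $D\le\|K\|$, applied at time $\tau$, give, for $n\ge1$,
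\begin{align*}
\E^x[e^{-q\sigma_n}v_{\mu_n}(y_n,a_n);\sigma_n<\tau]&\le\eps\,\E^x[C_{\rho_n}-C_{\sigma_n};\sigma_n<\tau]\\
&\le\eps\,\E^x[C_{\rho_n\wedge\tau}-C_{\sigma_n\wedge\tau}]+\eps\|K\|\,\p^x(\sigma_n<\tau<\rho_n).
\end{align*}
Apply Lemma \ref{lem:cycle} to cycle $n\ge1$ and drop its last term, as \eqref{eq:vpos} allows. We obtain
\[
\delta_n-\delta_{n+1}\le\eps\,\E^x[C_{\sigma_{n+1}\wedge\tau}-C_{\sigma_n\wedge\tau}]+\eps\|K\|\,\p^x(\sigma_n<\tau<\rho_n).
\]
The events on the right are disjoint, so $\delta_1\le\eps\,\E^x[C_\tau-C_{\sigma_1\wedge\tau}]+\eps\|K\|$.

In cycle $0$ we have $\tX=X$, $\tB=B$, $\rho_0=\zeta_a$ and $\Lambda=\lambda(B)$. Lemma \ref{lem:cycle} for this cycle and \eqref{eq:wait} now give \eqref{eq:comparison} up to an error of at most $\eps(\E^xC_\tau+\|K\|)\le2\eps\|K\|$. Let $\eps\downarrow0$.
\end{proof}

The multiplier $\lambda$ depends on $\phi$, but the stopping time $\zeta_a$ does not. This yields the following.

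\begin{proposition}\label{prop:order}
Let $\beta$ be calibrated and assume {\rm(A)} or {\rm(B)}. Let $a\in[-\infty,\infty)$, and let $\tau\in\S(K)$ satisfy $\E^xC_\tau\le D(x,a)$.
\begin{itemize}
\item[(i)] We have $G_\tau\preceq G_{\zeta_a}$.
\item[(ii)] If $X$ has unbounded variation and $\int\phi\,\diff G_\tau=\int\phi\,\diff G_{\zeta_a}<\infty$ for one strictly increasing $\phi\ge0$, then $\tau=\zeta_a$ a.s.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For bounded, continuous, nondecreasing $\phi\ge0$, \eqref{eq:comparison} and \eqref{eq:vpos} give
\[
\int\phi\,\diff G_\tau\le N(x,a)-\lambda(a)\big(D(x,a)-\E^xC_\tau\big)\le\int\phi\,\diff G_{\zeta_a}.
\]

(ii) By (i) and the assumed equality, the two measures agree on $\{\phi>r\}$ for almost every $r>0$. If $y<y'$ and $\phi(y)<r<\phi(y')$, this set lies between $[y',\infty)$ and $(y,\infty)$. Letting $y'\downarrow y$ shows that the measures agree on $(y,\infty)$. Hence $G_\tau=G_{\zeta_a}$, and we may replace $\phi$ by a bounded, continuous, strictly increasing positive function.

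We claim that then $v(y,h)>0$ whenever $y>h\ge-\infty$. Suppose instead that $v(y,h)=0$, and put $\mu:=\lambda(h)$. If $\phi(y)>\mu$, apply \eqref{eq:markov} at $(y,h)$ with $\theta:=\inf\{t:\phi(X_t)\le\mu\}$. The first term is positive and the second is nonnegative, a contradiction. So $\phi(y)\le\mu$. By Lemma \ref{lem:basic}(iii), we may apply \eqref{eq:comparison} at $(y,h)$ to each time $\zeta_{h'}$. This gives
\[
v_\mu(y,h')\le v(y,h)=0\quad\text{for all }h'\in[-\infty,\infty).
\]
Take $y'\in(h,y)$. In case (A), apply \eqref{eq:markov} at $(y',h)$ with $\theta=T_y^+$. The first term is negative and the second is nonpositive, so $v(y',h)<0$. In case (B), shifting the path by $y-y'$ gives $v(y',h)<v_\mu(y,h+y-y')\le0$. Both conclusions contradict \eqref{eq:vpos}, and the claim follows.

Since $G_\tau=G_{\zeta_a}$, the left side of \eqref{eq:comparison} equals $v(x,a)$. By the claim, $X_\tau\le B_\tau$ a.s.\ on $\{\tau<\zeta_a\}$. But $0$ is regular for $(-\infty,0)$, so absorption from such a state is immediate. Hence $\tau\ge\zeta_a$ a.s. Finally, $\E^xC_\tau=\E^xC_{\zeta_a}<\infty$ and $c>0$ give $\tau=\zeta_a$.
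\end{proof}

\subsection{When $X$ has no positive jumps}

\begin{theorem}\label{thm:main}
Let $X$ be spectrally negative with unbounded variation, let $q>0$, and let $c$ and $K$ be bounded, continuous and positive. Define $\zeta_a$ by \eqref{eq:zeta} with the function $\beta^*$ of \eqref{eq:betastar}. For every starting point $x$ the following hold.
\begin{itemize}
\item[(i)] Each $\zeta_a$ is run-proof. For every $\tau\in\S(K)$ there is $a\in[-\infty,x]$ such that $\E^xC_\tau=\E^xC_{\zeta_a}$ and $G_\tau\preceq G_{\zeta_a}$.
\item[(ii)] The stopping time
\[
\zeta^*:=\zeta_{-\infty}=\inf\Big\{t\ge0:X_t<\sup_{r\le t}\beta^*(X_r)\Big\}
\]
is uniformly optimal: it attains the supremum in \eqref{eq:problem} for every $f\ge0$ with $f/c$ nondecreasing.
\item[(iii)] If $f\ge0$, $f/c$ is strictly increasing and $V(x)<\infty$, then $\zeta^*$ is the only maximizer, up to null sets.
\end{itemize}
\end{theorem}

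\begin{proof}
By Proposition \ref{prop:calibrated}, $\beta^*$ is calibrated, so each $\zeta_a$ is run-proof. Let $\tau\in\S(K)$ and $a\in\R$. Applying \eqref{eq:norun} at $\theta=\sigma(a)\wedge T_a^-$ gives
\[
\E^xC_\tau\le u(x,a)+\|K\|\,\E^xe^{-qT_a^-}.
\]
Since $u=D$, letting $a\downarrow-\infty$ yields $\E^xC_\tau\le D(x,-\infty)$. Parts (ii) and (iii) now follow from Proposition \ref{prop:order} with $a=-\infty$.

By Lemmas \ref{lem:basic}(i) and \ref{lem:u}, $D(x,\cdot)$ is continuous on $[-\infty,x]$, and $D(x,x)=0$. So $D(x,a)=\E^xC_\tau$ for some $a$ in this interval, and Proposition \ref{prop:order}(i) gives (i).
\end{proof}

\begin{remark}
The two measures in (i) have equal mass, so constants may be added to $\phi$. Hence, if $f/c$ is bounded and nondecreasing but changes sign, then $V(x)=\sup_{a}\int(f/c)\,\diff G_{\zeta_a}$. The income then affects only the initial level of the boundary.
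\end{remark}

We now relate $\zeta^*$ to the threshold strategies of \cite{EO}. For $s>a$ let
\begin{equation}\label{eq:F}
F_a(s):=\frac{1}{W(s-a)}\Big(K(s)+\int_a^sW(s-y)c(y)\,\diff y\Big).
\end{equation}
This function is continuous and tends to $\infty$ as $s\downarrow a$. Let $s^*(a)$ be its smallest global minimizer on $(a,\infty)$, with $s^*(a):=\infty$ if there is none. Put
\[
l^*(s):=s-\sup\{a:s^*(a)\le s\}.
\]

\begin{proposition}\label{prop:explicit}
Under the hypotheses of Theorem \ref{thm:main}, $\sup_{y\le s}\beta^*(y)=s-l^*(s)$ for all $s$. If the starting point satisfies $\beta^*(x)=x-l^*(x)$, then a.s.
\[
\zeta^*=\inf\{t\ge0:S_t-X_t>l^*(S_t)\}.
\]
This applies to every finite $x$ of the form $s^*(a)$, and to all $x$ if $\beta^*$ is nondecreasing.
\end{proposition}

\begin{proof}
By \eqref{eq:exit}, for $a<y\le s$,
\[
J(y,a;T_s^+)=W(y-a)F_a(s)-\int_a^yW(y-r)c(r)\,\diff r .
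\]
Let $m:=\inf Q_a\in(a,\infty]$. From a point $y\in(a,m)$ the optimal time $\sigma(a)$ is $T_m^+$, because there are no positive jumps. Thus $u(y,a)=J(y,a;T_m^+)$ if $m<\infty$, and $u(y,a)=\lim_{s\to\infty}J(y,a;T_s^+)$ if $m=\infty$. If $m<\infty$, comparing $T_m^+$ with $T_s^+$ from a point $y<s\wedge m$ shows that $m$ minimizes $F_a$. If some $y<m$ minimized $F_a$, we would have $u(y,a)\ge J(y,a;T_y^+)=K(y)$, contrary to $y\notin Q_a$. Hence $m=s^*(a)$. Since $Q_a=\{\beta^*\ge a\}$, the first and last assertions follow.

By duality and regularity, $\p^x(X_t=S_t)=0$ for $t>0$. The compensation formula then shows that a.s.\ $X$ never jumps from its maximum. So by time $t$ it has visited every point of $[x,S_t]$. If $\beta^*(x)=\sup_{y\le x}\beta^*(y)$, it follows that $\sup_{r\le t}\beta^*(X_r)=S_t-l^*(S_t)$ for all $t$.
\end{proof}

\subsection{When $X$ may have positive jumps}
For constant data no condition on the jumps is needed. For $b>0$ let
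\[
\tau_b:=\inf\{t\ge0:S_t-X_t>b\}.
\]

\begin{theorem}\label{thm:const}
Let $X$ be any \lev process, and let $q\ge0$, $b>0$ and $c\equiv1$. Let $K$ be the constant $\E^0\int_0^{\tau_b}e^{-qt}\,\diff t$, and assume that it is finite. Then $\tau_b\in\S(K)$, and
\[
\E^x\int_0^\tau e^{-qt}f(X_t)\,\diff t\le\E^x\int_0^{\tau_b}e^{-qt}f(X_t)\,\diff t
\]
for every $\tau\in\S(K)$ and every nondecreasing $f\ge0$. If $X$ has unbounded variation, $f$ is strictly increasing and the right side is finite, then equality holds only if $\tau=\tau_b$ a.s.
\end{theorem}

\begin{proof}
Take $\beta(x)=x-b$. Under $\p^x$ we have $\zeta_a\le\tau_b$, with equality for $a\le x-b$. So $\beta$ is calibrated, (B) holds, and $\tau_b\in\S(K)$. Every $\tau\in\S(K)$ satisfies $\E^xC_\tau\le K=D(x,x-b)$. Apply Proposition \ref{prop:order} with $a=x-b$.
\end{proof}

For general data, however, Theorem \ref{thm:main} fails as soon as there are positive jumps.

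\begin{theorem}\label{thm:converse}
Let $X$ have unbounded variation and let $q>0$. A uniformly optimal stopping time exists for all bounded, continuous, positive $c$ and $K$ and all starting points if and only if $\Pi((0,\infty))=0$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. For necessity, choose $r>0$ with $\Pi((4r,\infty))>0$. We make the interval $(r,2r)$ costly and exploit the possibility of jumping over it. Let
\[
\tau':=\inf\{t\ge0:X_t\in[r,2r]\},\qquad H_x(\tau):=\E^x\int_0^\tau e^{-qt}\1_{\{X_t>2r\}}\,\diff t .
\]
With positive probability, $X-X_0$ stays in $(-r/2,r/2)$ until its first jump larger than $4r$. If $x\in(0,r/2)$, the process then lands above $3r$ before $\tau'$, and it stays within distance $r$ of the landing point for a positive time. These events and times depend only on the increments. Hence $\inf_{0<x<r/2}H_x(\tau')>0$. On the other hand, $H_x(T_0^-)\to0$ as $x\downarrow0$, as in \eqref{eq:omega}. Fix $x\in(0,r/2)$ with
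\begin{equation}\label{eq:H}
H_x(T_0^-)<H_x(\tau').
\end{equation}

Let $\chi\ge0$ be continuous and positive exactly on $(r,2r)$, and put $k:=\E^x\int_0^{T_0^-}e^{-qt}\chi(X_t)\,\diff t$. Since $0$ is regular for $(0,\infty)$, there is $\delta>0$ such that, with positive probability, $X-X_0$ exceeds $\delta$ strictly before it leaves $(-x,r/2)$. Finitely many such moves bring $X$ into $(r,2r)$ before $T_0^-$. Therefore $k>0$. Define
\[
c:=qk+\chi,\qquad K(y):=k\vee\E^yC_{T_0^-}.
\]
The function $K$ is bounded and positive. It is continuous by \eqref{eq:J1} and \eqref{eq:J2} with $\sigma=\infty$. Also $K(x)=\E^xC_{T_0^-}$. The time $T_0^-$ is run-proof by the strong Markov property, and $\tau'$ is run-proof because $c(X_t)=qk$ for $t<\tau'$.

For $\phi=\1_{[0,\infty)}$, every $\tau\in\S(K)$ earns at most $\E^xC_\tau\le K(x)$, and $T_0^-$ earns exactly $K(x)$. So any maximizer spends no time in $(-\infty,0)$ and has total cost $K(x)$. By right-continuity the first property gives $\tau\le T_0^-$, and the second then gives $\tau=T_0^-$. For $\phi=\1_{(2r,\infty)}$ the income is $qkH_x(\tau)$, and $T_0^-$ is not a maximizer by \eqref{eq:H}. Thus no stopping time is optimal for both functions.
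\end{proof}

\section{Bank's Optimization under a Limit on Residual Life}\label{sec:bank}

As in \cite{EO}, let $e^X$ be the asset value of a bank, where $X$ is spectrally negative and $X_0=0$. We assume that $X$ has unbounded variation or that $\Pi$ has no atoms. Take $c\equiv1$ and a constant $K$. This describes depositors who forgo a fixed spread while the bank is open and who pay a fixed fee for early withdrawal. For $q=0$ it can also be read as a supervisory rule: whatever has happened, the expected time until resolution must not exceed $K$.

Fix $b>0$ and put $\gamma:=W'(b)/W(b)$. The occupation measure of $\tau_b$ is
\begin{equation}\label{eq:G}
G_{\tau_b}(\diff y)=\big(W(b)e^{-\gamma(y+b)}-W(-y)\big)\1_{\{y>-b\}}\,\diff y .
\end{equation}
This is the formula of Li, Vu and Zhou \cite[Corollary 4.2 of the arXiv version]{LVZ} with the upper barrier sent to infinity, and with $q\downarrow0$ in the undiscounted case. Its total mass is
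\begin{equation}\label{eq:Kb}
K=\frac{W(b)^2}{W'(b)}-\int_0^bW(y)\,\diff y .
\end{equation}
In \cite{EO} the number $e^{-b}$ is the bank's maximal leverage ratio. By Theorem \ref{thm:const}, if the fee is given by \eqref{eq:Kb}, then closing the bank at $S-b$ is the best run-proof rule for every nonnegative nondecreasing income. We obtain the following bounds.

\begin{proposition}\label{prop:bounds}
In this setting, let $K$ be given by \eqref{eq:Kb} and let $\tau\in\S(K)$. For $y\ge0$,
\[
\E^0\int_0^\tau e^{-qt}\1_{\{X_t>y\}}\,\diff t\le\frac{W(b)^2}{W'(b)}\,e^{-\gamma(y+b)}.
\]
For $0<z<\gamma$ with $\psi(z)\ge q$,
\begin{equation}\label{eq:JN}
\E^0\big[e^{-q\tau+zX_\tau};\tau<\infty\big]\le1+(\psi(z)-q)\Big(\frac{W(b)e^{-zb}}{\gamma-z}-\int_0^be^{-zy}W(y)\,\diff y\Big).
\end{equation}
All these bounds are attained by $\tau=\tau_b$.
\end{proposition}

\begin{proof}
The first bound follows from Theorem \ref{thm:const} and \eqref{eq:G}. The large bracket in \eqref{eq:JN} equals $\int e^{zy}G_{\tau_b}(\diff y)$, so it bounds $\int e^{zy}G_\tau(\diff y)$. In particular $t\mapsto\E^0[e^{-qt+zX_t};t<\tau]$ is integrable, and it tends to $0$ along some sequence $t_n\to\infty$. Stop the martingale
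\[
e^{-qt+zX_t}-(\psi(z)-q)\int_0^te^{-qr+zX_r}\,\diff r
\]
at $\tau\wedge t_n$ and let $n\to\infty$. This shows that the left side of \eqref{eq:JN} equals $1+(\psi(z)-q)\int e^{zy}G_\tau(\diff y)$.
\end{proof}

\subsection{Brownian motion}
Let $X$ be a standard Brownian motion and let $q=0$. Then $W(y)=2y$, $\gamma=1/b$ and $K=b^2$. For integrable $\tau$, the constraint says that the martingale $X_{t\wedge\tau}$ has BMO$_2$ norm at most $b$. Inequality \eqref{eq:JN} becomes
\[
\E^0e^{zX_\tau}\le\frac{e^{-zb}}{1-zb},\qquad0<z<1/b .
\]
This is the sharp John--Nirenberg constant of \cite{SV}. Thus \eqref{eq:JN} extends that inequality to stopped spectrally negative \lev processes, again with the best constant.

\subsection{Brownian motion with exponential jumps}
Now add a unit drift to a standard Brownian motion, and subtract jumps that arrive at rate one and have the standard exponential law. This process is a martingale with variance $3$ per unit time. For $q=0$ we have, as in \cite{OP},
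\[
\psi(z)=\frac{z^2(3+z)}{2(1+z)},\qquad W(y)=\frac23y+\frac49\big(1-e^{-3y}\big).
\]
With $b=1$, \eqref{eq:Kb} gives $K\approx0.981$, and $\gamma\approx0.673$.

A driftless Brownian motion with the same variance and the same $K$ has $b=\sqrt{3K}\approx1.715$ and $\gamma\approx0.583$. In this example, therefore, jumps make the optimal boundary follow the maximum more closely, and the largest attainable time above a high level decays faster. In both models the boundary is the same for every nonnegative nondecreasing income function.

\end{document}
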